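# A sharp privacy threshold for bias removal by a deliberately mismeasured confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data curators add noise to sensitive variables, and analysts then adjust for the noisy variables as though they were the true confounders. Under monotonicity assumptions, this practice is known to reduce bias. We determine how much bias it can remove when the noise is designed for the purpose. Let $\varepsilon$ be the differential privacy budget, and let $\Gamma$ be the largest odds ratio of treatment between two values of the confounder. Nondifferential noise removes at most a fraction $\tanh^2(\varepsilon/2)$ of monotone confounding bias, or about 21% at $\varepsilon=1$. Noise that depends on the treatment, but not on the outcome, can remove all of the bias for every outcome if and only if $\varepsilon>\log\Gamma$. Above this threshold, one bit per subject suffices, and the usual stratified confidence interval is asymptotically valid even when the curator must estimate the propensity score. Below it, we find the exact minimax bias and show that no private use of the whole data set lets matching or stratification do better. Below $\frac12\log\Gamma$, no test that is monotone in the outcomes can separate certain constant treatment effects from confounding.

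## 1 Introduction

Adjustment for a mismeasured confounder is usually defended on the ground that it removes part of the bias (Greenland, 1980). Ogburn and VanderWeele (2012, 2013) examine this claim for binary and ordinal confounders, and Gabriel et al. (2022) examine it for dichotomized ones. Zhang and Lee (2024) prove it under monotonicity and a likelihood ratio condition. They emphasize that mismeasurement is increasingly deliberate, and their theorem covers the Laplace and Gaussian noise used for differential privacy. They leave open what can be said when the error is differential. Their emphasis raises a further question, because a deliberate error can be chosen. Among all errors that provide a given level of privacy, how well can ordinary adjustment perform?

In this paper we answer that question for curators who do not use the outcome. The outcome might be held by another institution, or might not yet have been observed. The answer is governed by the sensitivity parameter $\Gamma$ of Rosenbaum (2002), evaluated at the protected confounder.

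| Privacy budget | What is possible |
|---|---|
| $\varepsilon>\log\Gamma$ | Ordinary adjustment can be exactly right for every outcome. |
| $\frac12\log\Gamma\le\varepsilon<\log\Gamma$ | Adjustment has positive minimax bias, but the effect in a different target population can be recovered. |
| $\varepsilon<\frac12\log\Gamma$ | No test monotone in the outcomes is both valid and consistent against all constant positive effects. |

These thresholds hold for confounders of any dimension and do not require monotone regressions. The lower bounds apply even to a curator who knows the population and processes all records jointly.

Our work is also related to methods that correct for a given measurement error (Stefanski and Carroll, 1987; McCaffrey et al., 2013; Kuroki and Pearl, 2014). The closest is Lockwood and McCaffrey (2016), who show that a valid matching variable can sometimes be obtained by transforming, or further contaminating, an error-prone covariate differently in the two arms. We draw on that idea. Our contribution is to optimize over all errors subject to privacy and to prove matching impossibility results.

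## 2 Background and Notation

Let $U$ be a confounder with values in a standard Borel space, $A$ a binary treatment, and $Y(0),Y(1)\in[0,1]$ the potential outcomes. Subjects are independent and identically distributed. We omit public covariates; the population results apply within their levels. Write

$$e(u)=P(A=1\mid U=u),\qquad \omega(u)=\frac{e(u)}{1-e(u)},\qquad m_a(u)=E(Y\mid A=a,U=u).$$

Let $\omega_-$ and $\omega_+$ be the essential infimum and supremum of $\omega(U)$. After discarding a null set, they bound $\omega$ everywhere. We set $\Gamma=\omega_+/\omega_-$ and suppose $\Gamma>1$.

Let $p_a=P(A=a)$, let $P_a$ be the law of $U$ given $A=a$, and let $E_a$ denote expectation given $A=a$. The likelihood ratios $L_a=dP_{1-a}/dP_a$ are $L_0=(p_0/p_1)\omega$ and $L_1=1/L_0$. The law of $(U,A)$ is fixed throughout. An *outcome model* is a conditional law of $\{Y(0),Y(1)\}$ given $U$.

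The analyst sees $(C,A,Y)$, where $C$ is released in place of $U$. The unadjusted and adjusted means are

$$\mu_a^{\rm unadj}=E(Y\mid A=a),\qquad \mu_a^{\rm adj}=E\{E(Y\mid A=a,C)\}.$$

We compare $\tau^{\rm adj}=\mu_1^{\rm adj}-\mu_0^{\rm adj}$ with $\tau=E\{Y(1)-Y(0)\}$. Finally, $\varepsilon>0$ and $\kappa=\exp(\varepsilon)$.

## 3 Adjustment for a private confounder as bounded reweighting

### 3.1 Assumptions

Assumption 1 is maintained throughout. Assumption 2 is that of Zhang and Lee (2024), and we use it only where stated.

**Assumption 1** (Causal assumptions). (i) $Y=Y(A)$; (ii) $e$ is bounded away from 0 and 1; (iii) $\{Y(0),Y(1)\}\perp A\mid U$.

**Assumption 2** (Monotonicity). $U$ is real valued, and $e,m_0,m_1$ are non-decreasing.

A *mechanism* is a family of densities $k_a(c\mid u)$ for $C$ given $(A,U)=(a,u)$, with respect to a $\sigma$-finite measure $dc$, that satisfies the next assumption. It is *nondifferential* if $k_0=k_1$.

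**Assumption 3** (Outcome-free mismeasurement). (i) $C\perp\{Y(0),Y(1)\}\mid(U,A)$; (ii) $\pi(C)=P(A=1\mid C)$ is bounded away from 0 and 1.

**Definition 1.** A mechanism is *$\varepsilon$-private* if $k_a(c\mid u)\le\kappa\,k_a(c\mid u')$ for all $a,c,u,u'$.

This is local differential privacy for the attribute $U$, with the treatment regarded as public. Let $f_a$ be the density of $C$ given $A=a$, and let $r=\pi/(1-\pi)$. For a private mechanism, $f_a/\kappa\le k_a(\cdot\mid u)\le\kappa f_a$. By Assumption 3(ii), we may therefore discard a null set of values $c$ and take all these densities to be positive.

**Definition 2.** A mechanism is *exact* if $\mu_a^{\rm adj}=E\{Y(a)\}$ for $a=0,1$ under every outcome model. It is *balancing* if $A\perp U\mid C$.

As in Rosenbaum and Rubin (1983), a balancing mechanism is exact. Indeed, the potential outcomes are independent of $(A,C)$ given $U$, so balance makes them independent of $A$ given $C$.

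### 3.2 The implied weights

The first lemma describes what adjustment for a private confounder can achieve.

**Lemma 1.** *For an $\varepsilon$-private mechanism, let $w_a(u)=\int k_a(c\mid u)f_{1-a}(c)/f_a(c)\,dc$.*

*(i) We have $E_a w_a=1$, $\,w_a(u)\le\kappa w_a(u')$ for all $u,u'$, and*
$$\mu_a^{\rm adj}-E\{Y(a)\}=p_{1-a}\,E_a\{(w_a-L_a)m_a\}.\tag{1}$$

*(ii) Conversely, any positive functions $w_0^*,w_1^*$ with $E_aw_a^*=1$ and $w_a^*(u)\le\kappa w_a^*(u')$ are the uniform limits of the weights of a sequence of $\varepsilon$-private mechanisms with binary $C$.*

By (1), a mechanism is exact if and only if, almost surely,

$$E\{r(C)\mid U,A=0\}=\omega(U),\qquad E\{1/r(C)\mid U,A=1\}=1/\omega(U).\tag{2}$$

Nondifferential mechanisms cannot meet this requirement at any finite budget.

**Proposition 1** (Nondifferential noise). *Under Assumption 2, every nondifferential $\varepsilon$-private mechanism satisfies*
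$$\tau^{\rm adj}-\tau\;\ge\;\{1-\tanh^2(\varepsilon/2)\}\,(\mu_1^{\rm unadj}-\mu_0^{\rm unadj}-\tau)\;\ge\;0.$$
*The constant cannot be increased.*

The bound holds in every monotone model, however weak the confounding.

## 4 Main Results

### 4.1 The threshold and the minimax bias

We need two lemmas. The first supplies a mechanism, obtained by writing a propensity score as a mixture of two constants.

**Lemma 2.** *Let a working odds function $\tilde\omega$ take values in $[s_-,s_+]\subset(0,\infty)$, where $1<s_+/s_-<\kappa$. Put*
$$\lambda=\frac{\kappa-1}{\kappa-s_+/s_-},\qquad r_0=s_-/\lambda,\qquad r_1=\lambda s_+.$$
*Define $C\in\{0,1\}$ by*
$$k_0(1\mid u)=\frac{\tilde\omega(u)-r_0}{r_1-r_0},\qquad k_1(c\mid u)=\frac{r_c}{\tilde\omega(u)}\,k_0(c\mid u).\tag{3}$$
*This mechanism is $\varepsilon$-private, and the odds of treatment given $(U,C)=(u,c)$ equal $r_c\,\omega(u)/\tilde\omega(u)$.*

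The second supplies one outcome that is unfavorable for all private mechanisms at once. It uses a clipped likelihood ratio, as in Huber (1965).

**Lemma 3.** *Let $L=L(U)$ be positive and bounded away from zero and infinity. Suppose that, under some law of $U$, $EL=1$ and $\operatorname{ess\,sup}L>\kappa\operatorname{ess\,inf}L$. Then there is a unique $t>0$ such that*
$$E(L-\kappa t)_+=E(t-L)_+,$$
*and the common value $d$ is positive. Moreover, there are $q\in(0,1)$ and a non-decreasing function $m$ of $L$, with values in $\{0,q,1\}$, such that*
$$E\{(m-q)L\}=d,\qquad E\{(m-q)w\}\le\delta\tag{4}$$
*for every $\delta\ge0$ and every $w\ge0$ satisfying*
$$w(u)\le\kappa w(u')+\delta\quad\text{for all }u,u'.\tag{5}$$

When $\varepsilon<\log\Gamma$, let $d_a$, $q_a$ and $m^{(a)}$ be given by Lemma 3 applied to $L_a$ under $P_a$. Otherwise set $d_a=0$. Let $\Gamma(C)$ denote the sensitivity parameter that remains after adjustment. This is the supremum, over $c,u,u'$, of the ratio of the odds of treatment at $(u,c)$ to those at $(u',c)$.

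**Theorem 1.**

*(i) An exact $\varepsilon$-private mechanism exists if and only if $\varepsilon>\log\Gamma$. In that case, mechanism (3) with $\tilde\omega=\omega$ and $s_\pm=\omega_\pm$ is balancing. It also has the best possible overlap: every exact $\varepsilon$-private mechanism satisfies $\operatorname{ess\,inf}r(C)\le r_0$ and $\operatorname{ess\,sup}r(C)\ge r_1$.*

*(ii) For every $\varepsilon>0$,*
$$\inf_{\varepsilon\text{-private mechanisms}}\ \sup_{\text{outcome models}}|\tau^{\rm adj}-\tau|\;=\;B(\varepsilon):=p_1d_0+p_0d_1.$$
*If $\varepsilon<\log\Gamma$, then $B(\varepsilon)>0$, and the single pair of regressions $m_0=m^{(0)}$, $m_1=1-m^{(1)}$ gives $\tau^{\rm adj}-\tau\ge B(\varepsilon)$ for every $\varepsilon$-private mechanism. Both regressions are non-decreasing functions of $e(u)$.*

*(iii) The infimum of $\log\Gamma(C)$ over $\varepsilon$-private mechanisms is $(\log\Gamma-\varepsilon)_+$.*

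*Proof.* (i) Sufficiency follows from Lemma 2, since the odds of treatment given $(U,C)$ are then $r_C$.

For necessity, take an exact private mechanism and let $r_-=\operatorname{ess\,inf}r(C)>0$. By (2), for almost all $u,u'$,
$$\omega(u)-r_-=\int\{r(c)-r_-\}k_0(c\mid u)\,dc\le\kappa\{\omega(u')-r_-\}.$$
Hence $(\kappa-1)r_-\le\omega_-(\kappa-\Gamma)$. This forces $\kappa>\Gamma$ and $r_-\le r_0$. The same argument for $1/r$ in the treated arm gives the bound involving $r_1$.

(ii) Suppose $\varepsilon<\log\Gamma$. Since $E_aw_a=E_aL_a=1$, (4) with $\delta=0$ gives $E_a\{(L_a-w_a)m^{(a)}\}\ge d_a$. Substituting into (1) proves the lower bound. The regressions are monotone as claimed because $L_0$ increases and $L_1$ decreases with $e$.

For the upper bound, let $w_a^*$ be $L_a$ clipped to the interval $[t,\kappa t]$ that Lemma 3 gives for arm $a$. Then $E_a(L_a-w_a^*)_+=E_a(w_a^*-L_a)_+=d_a$. Thus $E_aw_a^*=1$, and $|E_a\{(w_a^*-L_a)m_a\}|\le d_a$ for every $m_a$ with values in $[0,1]$. Now apply Lemma 1(ii). If $\varepsilon\ge\log\Gamma$, apply it with $w_a^*=L_a$.

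(iii) The odds at $(u,c)$ are $\omega(u)k_1(c\mid u)/k_0(c\mid u)$, so privacy gives
$$\omega(u)k_1(c\mid u)\le\kappa\,\Gamma(C)\,\omega(u')k_1(c\mid u').$$
Integrating over $c$ yields $\Gamma\le\kappa\Gamma(C)$, and trivially $\Gamma(C)\ge1$. Conversely, for any $\theta\in(0,1]$ with $\theta\log\Gamma<\varepsilon$, Lemma 2 with $\tilde\omega=\omega^\theta$ gives $\Gamma(C)=\Gamma^{1-\theta}$. ∎

*Remark.* Three points are worth noting. First, by part (iii), each unit of privacy budget removes one unit of confounding on the log odds scale. Second, by part (ii), monotone outcome regressions lower neither the threshold nor the minimax bias. Third, exactness costs overlap. The odds range must widen at each end by the factor $\lambda=(\kappa-1)/(\kappa-\Gamma)$, which diverges at the threshold but is below 2 once $\varepsilon\ge\log(2\Gamma)$.

### 4.2 An unknown propensity score

The exact mechanism in Theorem 1 uses $\omega$. We now suppose that the curator knows only bounds $0<s_-<\omega_-$ and $s_+>\omega_+$ with $\log(s_+/s_-)<\varepsilon$, and has a suitable partition.

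**Assumption 4** (Partition). For each sample size $n$, the range of $U$ is divided into nonrandom cells, each with probability at least $c_0n^{-2/3}$ for a constant $c_0>0$. For $g=e,m_0,m_1$, we have $E[\operatorname{var}\{g(U)\mid\text{cell}\}]=o(n^{-1/2})$.

If $U$ takes finitely many values, this holds for every outcome model. It also holds under Assumption 2, without any smoothness, if $U$ has a density on $[0,1]$ bounded away from zero and infinity. To see this, use $\lceil n^{2/3}\rceil$ equal intervals. The oscillations of $g$ over the cells sum to at most one, so the expected variance is $O(n^{-2/3})$.

The curator splits the budget as $\varepsilon=\varepsilon_0+\varepsilon_1$, with $\varepsilon_0>0$ and $\varepsilon_1>\log(s_+/s_-)$, and proceeds as follows.

1. Count the subjects $N_{ja}$ in cell $j$ and arm $a$, and draw independent Laplace variables $\xi_{ja}$ with scale $2/\varepsilon_0$.
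2. On cell $j$, let $\tilde\omega$ be the point of $[s_-,s_+]$ nearest to $(N_{j1}+\xi_{j1})/(N_{j0}+\xi_{j0})$.
3. Release bits $C_1,\ldots,C_n$ drawn independently from (3), with budget $\varepsilon_1$.

The analyst need not know how the bits were made, and treats them as an ordinary covariate. In stratum $C=c$, let $n_c$ be the size and $\hat\pi_c$ the treated fraction. Let $\hat\tau_c$ be the difference in mean outcomes there, and $\hat\sigma^2_{ac}$ the sample variance in arm $a$. The usual stratified estimates are

$$\hat\tau=\sum_c\frac{n_c}{n}\hat\tau_c,\qquad \hat V=\sum_c\frac{n_c}{n}\left\{\frac{\hat\sigma_{1c}^2}{\hat\pi_c}+\frac{\hat\sigma_{0c}^2}{1-\hat\pi_c}+(\hat\tau_c-\hat\tau)^2\right\}.$$

Because the bits now depend on all the records, we use the central definition of privacy (Dwork and Roth, 2014), again for the attribute $U$.

**Definition 3.** A *release* $R$ is any random object generated from $(U_{1:n},A_{1:n})$ and conditionally independent of the potential outcomes given these. It is *$(\varepsilon,\delta)$-private* if
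$$P(R\in S\mid u_{1:n},a_{1:n})\le\kappa P(R\in S\mid u'_{1:n},a_{1:n})+\delta$$
for all $S$ and $a_{1:n}$, whenever $u_{1:n}$ and $u'_{1:n}$ differ in one coordinate.

**Theorem 2.** *The release above is $(\varepsilon,0)$-private for every $n$, whether or not the bounds $s_\pm$ are correct. If they are correct, then for every outcome model satisfying Assumption 4 there are finite constants $V_0\le V$ such that*
$$\sqrt n(\hat\tau-\tau)\to N(0,V_0)\ \text{in distribution},\qquad \hat V\to V\ \text{in probability}.$$
*In particular, if $V>0$, the interval $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$.*

### 4.3 Arbitrary releases and monotone analyses

We next show that joint processing of the records cannot lower the threshold. We consider two classes of analyses.

An *imputation estimator* has the form
$$\hat\tau=\frac1n\sum_i(2A_i-1)\Big(Y_i-\sum_{j:A_j\ne A_i}M_{ij}Y_j\Big),$$
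where the $M_{ij}\ge0$ are functions of $(R,A_{1:n})$ and $\sum_jM_{ij}=1$. Matching, stratification and smoothing with a nonnegative kernel are examples.

More generally, a statistic $T(R,A_{1:n},Y_{1:n})$ is *monotone* if it is non-decreasing in each treated outcome and non-increasing in each control outcome. This class also contains estimators with nonnegative outcome-free weights, differences of weighted medians, and stratified rank-sum statistics.

Let $Q$ be a target population whose density relative to the law of $U$ is bounded away from zero and infinity. Define
$$\tau_Q=\int(m_1-m_0)\,dQ,\qquad \varepsilon_Q=\max_{a=0,1}\ \log\frac{\operatorname{ess\,sup}dQ/dP_a}{\operatorname{ess\,inf}dQ/dP_a}.$$
For the effect on the treated, $Q=P_1$ and $\varepsilon_Q=\log\Gamma$.

**Theorem 3.**

*(i) Let $\varepsilon<\log\Gamma$, and take the regressions of Theorem 1(ii). For every $(\varepsilon,\delta)$-private release and every imputation estimator,*
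$$E(\hat\tau\mid A_{1:n})-\frac1n\sum_iE\{Y_i(1)-Y_i(0)\mid A_i\}\ \ge\ \bar A\,d_0+(1-\bar A)\,d_1-n\delta$$
*whenever the treated fraction $\bar A$ lies in $(0,1)$.*

*(ii) If $\varepsilon\ge\varepsilon_Q$, there are an $(\varepsilon,0)$-private release and a monotone estimator that is consistent for $\tau_Q$ under every outcome model. If $\varepsilon<\varepsilon_Q$, there are two binary outcome models, a null with $Y(1)=Y(0)$ and an alternative with $\tau_Q>0$, such that*
$$P_{\rm alt}(T>x)\le P_{\rm null}(T>x)+n\delta\tag{6}$$
*for every $n$, every $(\varepsilon,\delta)$-private release, every monotone $T$ and every $x$.*

*(iii) We have $\min_Q\varepsilon_Q=\frac12\log\Gamma$. If $\varepsilon<\frac12\log\Gamma$, the two models in (6) can be chosen so that, under the alternative, $m_0$ and $m_1$ are constants with $m_1>m_0$.*

*Remark.* It is customary to require $n\delta\to0$. The bound in (i) then converges to $B(\varepsilon)$. Inequality (6) then rules out consistent monotone estimation of $\tau_Q$, and says that the power of a valid monotone test is asymptotically no larger than its level. The release in the positive half of (ii) uses $dQ/dP_a$.

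## 5 Examining the threshold

We give three further results and then two examples. The first result shows that the attenuation property of Zhang and Lee (2024) holds for differential mechanisms that correct only part of the confounding. It applies, for instance, to $\tilde\omega=\omega^\theta$ with $0<\theta\le1$.

**Proposition 2** (Partial correction). *Under Assumption 2, suppose that $\tilde\omega$ and $\omega/\tilde\omega$ are non-decreasing. Then mechanism (3) satisfies*
$$\mu_1^{\rm unadj}\ge\mu_1^{\rm adj}\ge E\{Y(1)\},\qquad \mu_0^{\rm unadj}\le\mu_0^{\rm adj}\le E\{Y(0)\}.$$

A curator may not know which treatment will be studied. For an ordinal confounder, a single release then attains the threshold for all monotone treatments, provided the analyst performs the treatment-dependent step.

**Proposition 3** (Random dichotomization). *Let $U$ have support $\{1,\ldots,J\}$. Draw an independent cutpoint $G$ uniformly from $\{1,\ldots,J-1\}$. Let $Z$ equal $\mathbf 1(U>G)$ with probability $\kappa/(1+\kappa)$, and its complement otherwise. Then $(G,Z)$ is nondifferential and $\varepsilon$-private. For every treatment with non-decreasing $e$ and $\log\Gamma<\varepsilon$, a binary balancing variable can be generated from $(A,G,Z)$ by a randomized rule that depends only on $\varepsilon$ and the law of $(A,G,Z)$.*

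The threshold does not grow with the number of treatment levels.

**Proposition 4** (Several treatments). *Let $A\in\{1,\ldots,K\}$ have propensities $e_a(u)\ge\eta>0$. Let $\Gamma>1$ be the largest value, over pairs $a,b$, of $\operatorname{ess\,sup}(e_a/e_b)/\operatorname{ess\,inf}(e_a/e_b)$. An $\varepsilon$-private balancing mechanism with all $P(A=a\mid C)$ bounded away from zero exists if and only if $\varepsilon>\log\Gamma$.*

**Example 1** (Above the threshold). Suppose $e(U)$ ranges from 0.4 to 0.6, so that $\Gamma=2.25$. Let $\kappa=4.5$, or $\varepsilon\approx1.5$. Under Assumption 2, every nondifferential mechanism leaves at least $72/121\approx60\%$ of the bias. Mechanism (3) leaves none. As $e(u)$ rises, its probability of reporting $C=1$ runs from $1/8$ to $9/16$ for controls, and from $7/16$ to $7/8$ for the treated. The released data have the law of a randomized experiment in two strata, with treatment probabilities 0.3 and 0.7.

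**Example 2** (Below the threshold). Let $U$ be binary, with $P_0(U=1)=\alpha<\beta=P_1(U=1)$, and let $\kappa<\Gamma$. The clipped weights change the odds of $U=1$ by the factor $\kappa$, so
$$d_0=\beta-\frac{\kappa\alpha}{1-\alpha+\kappa\alpha},\qquad d_1=\frac{\beta}{\beta+\kappa(1-\beta)}-\alpha.$$
For $\alpha=0.4$, $\beta=0.6$ and $\kappa=1.5$, the minimax bias is 0.1, half of the worst unadjusted bias. Nondifferential noise removes at most 4%.

## 6 Relation to earlier work

### 6.1 Bias attenuation

Zhang and Lee (2024) show that adjustment for a confounder with added Laplace noise moves the estimate toward the truth. For a bounded confounder, Proposition 1 limits how far it can move. The constant $\tanh^2(\varepsilon/2)$ is known as the contraction coefficient of private channels for several divergences (Asoodeh and Zhang, 2024), and the covariance form of the bias used in our proof is a case of the formula of Chernozhukov et al. (2021). Theorem 1 and Proposition 2 address Zhang and Lee's question about differential error in the deliberate case. They give no guarantee for an arbitrary accidental differential error.

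### 6.2 Corrections for a given error

Condition (2) is a form of the unbiased-weight condition of McCaffrey et al. (2013) and Lockwood and McCaffrey (2016). A classical instance comes from the sufficient statistic of Stefanski and Carroll (1987). If $\omega(u)\propto\exp(\beta u)$ and $W=U+N(0,\sigma^2)$, then $A\perp U\mid W+\beta\sigma^2A$ for every $\sigma$. This does not contradict Theorem 1, since Gaussian noise is not $\varepsilon$-private for any finite $\varepsilon$. For bounded $U$ it is $(\varepsilon,\delta)$-private with a fixed $\delta>0$. When $\varepsilon<\log\Gamma$, Theorem 3(i) shows that imputation then needs a sample size at least of order $1/\delta$ to remove the bias.

### 6.3 Private causal inference

Guha and Reiter (2024), Lebeda et al. (2025) and Stewardson et al. (2026) study curators who hold the outcomes and publish a private effect estimate. Agarwal and Singh (2021) study analysts who clean privatized covariates using low-rank structure. In our setting the curator never sees an outcome, and one release serves all outcomes. Our mechanisms descend from randomized response (Warner, 1965) and the unbiased mechanisms of Duchi et al. (2018). Unbiased private reports can be negative, whereas weights that come from adjustment cannot. This constraint produces the threshold.

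## 7 Discussion

For a deliberately mismeasured confounder, the performance of ordinary adjustment is determined by the design of the error. Under monotonicity, nondifferential noise always leaves a fixed share of the bias. Treatment-dependent noise can remove all of it precisely when $\varepsilon>\log\Gamma$.

There are two limits to the scope of these results. First, the privacy guarantee concerns what the release adds to public information. It does not protect $A$ or $Y$, or prevent inference about $U$ from them. Second, the lower bounds concern adjustment and monotone analyses. With a known propensity score, inverse probability weights plus Laplace noise give an unbiased estimator at every $\varepsilon$. Some of those weights are negative, and Theorem 3 shows that such a loss of monotonicity is unavoidable below $\varepsilon_Q$.

The mechanisms that approach $B(\varepsilon)$ in our proof have poor overlap, so the design with the smallest mean squared error at a given sample size remains to be found. Time-varying treatments are another open case.

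## A Proofs of results from Section 3

### A.1 Proof of Lemma 1

(i) We have $E_aw_a=\int f_{1-a}=1$, and the ratio bound follows from Definition 1. By Assumption 3, $E(Y\mid A=a,C=c)=E_a\{m_a(U)k_a(c\mid U)\}/f_a(c)$. Integrating against $p_af_a+p_{1-a}f_{1-a}$ gives
$$\mu_a^{\rm adj}=p_aE_am_a+p_{1-a}E_a(w_am_a).$$
By Assumption 1, $E\{Y(a)\}$ is the same expression with $L_a$ in place of $w_a$.

(ii) We use the following fact here and in Section B.4:
$$0<x,x'\le\tfrac12\ \text{ and }\ x\le\kappa x'\quad\Longrightarrow\quad 1-x'\le1-x/\kappa\le\kappa(1-x).\tag{7}$$
The last inequality is equivalent to $x\le\kappa/(1+\kappa)$.

The hypotheses imply $w_a^*\le\kappa$. For $0<\eta\le1/(2\kappa)$, set $k_0(1\mid u)=\eta w_0^*(u)$ and $k_1(0\mid u)=\eta w_1^*(u)$. This mechanism is private by (7). It has $f_0(1)=f_1(0)=\eta$, so Assumption 3(ii) holds and
$$w_a=(1-\eta)w_a^*+\frac{\eta}{1-\eta}(1-\eta w_a^*).$$
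Let $\eta\to0$. ∎

### A.2 Proof of Proposition 1

Write $k=k_0=k_1$. Then $f_{1-a}(C)/f_a(C)=E_a(L_a\mid C)$, and therefore
$$E_a\{(L_a-w_a)m_a\}=E_a\{\operatorname{cov}_a(L_a,m_a\mid C)\}=\frac12\iint D_a(u,u')\,h_a(u,u')\,dP_a(u)\,dP_a(u'),$$
where
$$D_a=\{L_a(u)-L_a(u')\}\{m_a(u)-m_a(u')\},\qquad h_a=\int\frac{k(c\mid u)k(c\mid u')}{f_a(c)}\,dc.$$
The unadjusted mean corresponds to constant $C$, for which $h_a=1$. Assumption 2 gives $D_0\ge0\ge D_1$. By (1), it suffices to show that $h_a\ge4\kappa/(1+\kappa)^2=1-\tanh^2(\varepsilon/2)$.

If $1/\kappa\le x/y\le\kappa$, then $\sqrt{xy}\ge(x+y)\sqrt\kappa/(1+\kappa)$. Combining this with the Cauchy–Schwarz inequality,
$$h_a\ge\left\{\int\sqrt{k(c\mid u)k(c\mid u')}\,dc\right\}^2\ge\frac{4\kappa}{(1+\kappa)^2}.$$
Equality holds in the first inequality of the proposition when $U$ is binary, $P_0$ is uniform, $m_0(u)=u$, $m_1$ is constant, and the binary $C$ equals $U$ with probability $\kappa/(1+\kappa)$. ∎

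## B Proofs of results from Section 4

### B.1 Proof of Lemma 2

Since $r_0<s_-<s_+<r_1$, both values of $k_0$ are positive. Since $\sum_cr_ck_0(c\mid u)=\tilde\omega(u)$, $k_1$ is also a probability mass function. Each of the four probabilities is monotone in $\tilde\omega$, and direct substitution gives
$$\frac{s_+-r_0}{s_--r_0}=\kappa,\qquad \frac{r_1-s_-}{r_1-s_+}=\frac{\kappa s_-}{s_+}.$$
Over $[s_-,s_+]$, the ratio of largest to smallest value is therefore $\kappa$ for $k_0(1\mid\cdot)$ and $k_1(0\mid\cdot)$. It is $\kappa s_-/s_+$ for the other two. Finally, Bayes' rule gives the odds $\omega k_1/k_0=r_c\omega/\tilde\omega$, which are bounded away from zero and infinity. ∎

### B.2 Proof of Lemma 3

The function $t\mapsto E(L-\kappa t)_+-E(t-L)_+$ is continuous and non-increasing. It is positive at $\operatorname{ess\,inf}L$, negative at $\kappa^{-1}\operatorname{ess\,sup}L$, and strictly decreasing between them. It thus has a unique zero, at which both terms are positive.

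Let $H=\{L>\kappa t\}$ and $S=\{L<t\}$. Put $q=\kappa P(H)/\{\kappa P(H)+P(S)\}$, so that $\kappa(1-q)P(H)=qP(S)$. Let $m$ equal 1 on $H$, 0 on $S$, and $q$ elsewhere. Then
$$E\{(m-q)L\}=(1-q)\{d+\kappa tP(H)\}-q\{tP(S)-d\}=d.$$
If $w\ge0$ satisfies (5) and $v=\inf w$, then $v\le w\le\kappa v+\delta$. Hence
$$E\{(m-q)w\}\le(1-q)P(H)(\kappa v+\delta)-qP(S)v\le\delta.\qquad∎$$

### B.3 Proof of Theorem 2

**Privacy.** Changing one $U_i$ changes at most two counts, each by one. The density of the noisy counts therefore changes by a factor of at most $\exp(\varepsilon_0)$. Given the noisy counts, only the law of $C_i$ changes, and by Lemma 2 it changes by a factor of at most $\exp(\varepsilon_1)$. Integrating out the counts proves the claim.

**Notation.** Let $I$ be the interval of probabilities whose odds lie in $[s_-,s_+]$. Put $\pi_c=r_c/(1+r_c)$, $\ell_1(x)=(x-\pi_0)/(\pi_1-\pi_0)$ and $\ell_0=1-\ell_1$. In terms of the working propensity $x=\tilde\omega/(1+\tilde\omega)\in I$, mechanism (3) is
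$$k_1(c;x)=\frac{\ell_c(x)\pi_c}{x},\qquad k_0(c;x)=\frac{\ell_c(x)(1-\pi_c)}{1-x}.$$
For a bounded function $\phi(c,a,y)$, let $\bar\phi(x,a,y)=\sum_c\phi(c,a,y)k_a(c;x)$. Its first two derivatives in $x\in I$ are uniformly bounded. Two cases will be needed:
$$\phi=\frac{ay}{\pi_c}-\frac{(1-a)y}{1-\pi_c}\quad\Longrightarrow\quad\bar\phi=\frac{ay}{x}-\frac{(1-a)y}{1-x},\tag{8}$$
$$\phi=(a-\pi_c)h(c)\quad\Longrightarrow\quad\bar\phi=(a-x)\,\frac{\sum_c\ell_c(x)\pi_c(1-\pi_c)h(c)}{x(1-x)}.\tag{9}$$

A star denotes the law in which $C$ is drawn with $x=e(U)$. Under that law, $C$ is balancing, both strata have positive probability, and $P^*(A=1\mid C=c)=\pi_c$.

For cell $j$, let $N_j=N_{j0}+N_{j1}$, $e_j=P(A=1\mid\text{cell }j)$ and $\bar e_j=N_{j1}/N_j$. Let $\tilde e_j$ be the working propensity there. Subject $i$ lies in cell $j(i)$, and there are $J\le n^{2/3}/c_0$ cells. Let $\mathcal F$ be generated by $(U_i,A_i,Y_i)_{i\le n}$ and the Laplace variables.

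**Step 1: laws of large numbers.** Chernoff's bound, the Laplace tail and union bounds show that, with probability tending to one,
$$\min_jN_j\ge c_0n^{1/3}/2,\qquad \max_{j,a}|\xi_{ja}|\le(2/\varepsilon_0)\log n.$$
Hoeffding's inequality, applied given the cell labels, then gives $\max_j|\bar e_j-e_j|=o_P(1)$. The $e_j$ lie in a fixed compact subset of the interior of $I$. So, with probability tending to one, every $\bar e_j$ lies in $I$ and no noisy ratio is clipped. On these events, uniformly in $j$,
$$\tilde e_j-\bar e_j=\frac{\zeta_j}{N_j}+O\!\left(\frac{\log^2n}{N_j^2}\right),\qquad \zeta_j=\xi_{j1}-\bar e_j(\xi_{j0}+\xi_{j1}).\tag{10}$$
Together with Assumption 4, this gives
$$n^{-1}\sum_i|\tilde e_{j(i)}-e(U_i)|=o_P(1).\tag{11}$$

Given $\mathcal F$, the variables $\phi_i=\phi(C_i,A_i,Y_i)$ are independent and bounded, with means $\bar\phi(\tilde e_{j(i)},A_i,Y_i)$. Their average differs from its conditional mean by $O_P(n^{-1/2})$. By (11) and the Lipschitz property of $\bar\phi$, it converges in probability to $E^*\phi$. Thus the stratum proportions, means and variances converge to their starred values.

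**Step 2: the Laplace noise is negligible.** By Taylor's theorem and (10),
$$\sum_i\{\bar\phi(\tilde e_{j(i)},A_i,Y_i)-\bar\phi(\bar e_{j(i)},A_i,Y_i)\}=\sum_jD_j\zeta_j+O_P\!\left(\frac{J\log^2n}{n^{1/3}}\right).$$
Here $D_j$ is the cell average of $\partial_x\bar\phi(\bar e_j,A_i,Y_i)$, set to zero if $\bar e_j\notin I$. It is a bounded function of the data. Given the data, the $\zeta_j$ are independent and centered, with bounded variances. The right side is therefore $O_P(J^{1/2})+O_P(n^{1/3}\log^2n)=o_P(n^{1/2})$. Consequently,
$$\frac1n\sum_i\phi_i=\frac1n\sum_i\bar\phi(\bar e_{j(i)},A_i,Y_i)+\frac1n\sum_i\{\phi_i-E(\phi_i\mid\mathcal F)\}+o_P(n^{-1/2}).\tag{12}$$

For $\phi$ as in (9), the first term on the right is zero, since $A_i-\bar e_j$ sums to zero in each cell. Taking $h$ to be the indicator of a stratum shows that $\hat\pi_c-\pi_c=O_P(n^{-1/2})$. For $\phi$ as in (8), the first term is the estimator $\hat\tau_{\rm cell}$ that stratifies on the cells.

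**Step 3: linearization.** Let $\nu_{ac}=E^*(Y\mid A=a,C=c)$ and
$$\psi(c,a,y)=\nu_{1c}-\nu_{0c}+\frac{a(y-\nu_{1c})}{\pi_c}-\frac{(1-a)(y-\nu_{0c})}{1-\pi_c}.$$
With $\bar Y_{ac}$ the corresponding sample means,
$$\hat\tau-\frac1n\sum_i\psi_i=\sum_c\frac{n_c}{n}(\pi_c-\hat\pi_c)\left\{\frac{\bar Y_{1c}-\nu_{1c}}{\pi_c}+\frac{\bar Y_{0c}-\nu_{0c}}{1-\pi_c}\right\}.\tag{13}$$
By Steps 1 and 2, this is $o_P(n^{-1/2})$. The function $\psi$ is the sum of the functions in (8) and (9), with $h(c)=-\nu_{1c}/\pi_c-\nu_{0c}/(1-\pi_c)$. So (12) gives
$$\sqrt n(\hat\tau-\tau)=\sqrt n(\hat\tau_{\rm cell}-\tau)+n^{-1/2}\sum_i\{\psi_i-E(\psi_i\mid\mathcal F)\}+o_P(1).\tag{14}$$

**Step 4: the cell estimator.** Let
$$\chi=m_1(U)-m_0(U)+\frac{A\{Y-m_1(U)\}}{e(U)}-\frac{(1-A)\{Y-m_0(U)\}}{1-e(U)},$$
so that $\chi-\tau$ is the efficient influence function of Hahn (1998). Define $\chi^{(n)}$ by replacing $e$ and $m_a$ on cell $j$ with $e_j$ and $m_{aj}=E(Y\mid A=a,\text{cell }j)$.

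Identity (13), with cells in place of strata, is an expression for $\hat\tau_{\rm cell}-n^{-1}\sum_i\chi_i^{(n)}$. Condition on the cell labels and treatments, on the event that every $\bar e_j\in I$. The expression then has mean zero and variance at most a constant times
$$\sum_j\frac{N_j^2}{n^2}\,\frac{(\bar e_j-e_j)^2}{N_j}\le\frac1n\max_j(\bar e_j-e_j)^2=o_P(n^{-1}).$$
Next,
$$m_{aj}-E\{m_a(U)\mid\text{cell }j\}=(2a-1)\,\frac{\operatorname{cov}\{m_a(U),e(U)\mid\text{cell }j\}}{P(A=a\mid\text{cell }j)}.$$
Assumption 4 and the Cauchy–Schwarz inequality now give $E\chi^{(n)}-\tau=o(n^{-1/2})$ and $E(\chi^{(n)}-\chi)^2\to0$. Therefore $\sqrt n(\hat\tau_{\rm cell}-\tau)\to N(0,\operatorname{var}\chi)$ in distribution.

**Step 5: conclusion.** Given $\mathcal F$, the summands in (14) are independent, centered and uniformly bounded. Their variances are Lipschitz in the working propensity. By (11), their average variance converges in probability to $V_1=E^*\{\operatorname{var}^*(\psi\mid U,A,Y)\}$. The conditional characteristic function of the second term of (14) thus converges in probability to that of $N(0,V_1)$. The first term is $\mathcal F$-measurable, so (14) converges in distribution to $N(0,V_0)$, with $V_0=\operatorname{var}\chi+V_1$.

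By Step 1, $\hat V$ converges to
$$V=\operatorname{var}^*\psi=\operatorname{var}\{\bar\psi(e(U),A,Y)\}+V_1.$$
By (8) and (9), $\bar\psi(e(U),A,Y)=\chi+\{A-e(U)\}g(U)$ for a bounded $g$. The two terms are uncorrelated, because $E(\chi\mid U,A)$ depends only on $U$. Hence $V\ge V_0$. ∎

### B.4 Proof of Theorem 3

For the lower bounds we condition on $A_{1:n}$, so that subjects are independent with $U_i\sim P_{A_i}$. We use the following observation repeatedly.

*If $D\in[0,1]$ is a function of $R$ and of outcomes of subjects other than $i$, then $w(u)=E(D\mid U_i=u)$ satisfies (5).*

To verify it, fix the other subjects' confounders and outcomes, and apply Definition 3 to the events $\{D>z\}$. Then integrate over $z\in[0,1]$ and over the fixed variables, whose law does not depend on $U_i$.

**Part (i).** For a treated subject $i$ and a control $j$, the observation and (4) give
$$E\{M_{ij}(Y_j-q_0)\}=E[M_{ij}\{m^{(0)}(U_j)-q_0\}]\le\delta.$$
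Summing over $j$, the imputed value of $Y_i(0)$ has mean at most $q_0+n\delta$. Its true mean is $E_0(L_0m^{(0)})=q_0+d_0$.

For a control $i$, apply the same argument to $1-Y_j$ for treated $j$. The imputed value of $Y_i(1)$ has mean at least $1-q_1-n\delta$, while its true mean is $1-q_1-d_1$. Averaging over $i$ proves the claim.

**Part (ii), existence.** Let $\Lambda_a=dQ/dP_a$, in a version lying everywhere between its essential bounds. Release independent bits with $P(C=1\mid U=u,A=a)=\Lambda_a(u)/(2\sup\Lambda_a)$. By (7), this is private when $\varepsilon\ge\varepsilon_Q$. Given $C=1$, the confounder has law $Q$ in both arms. The difference in mean outcomes among subjects with $C=1$, set to zero if either group is empty, is thus monotone and consistent for $\tau_Q$.

**A criterion for (6).** Consider binary outcome models with null regressions $m_a$ and alternative regressions $m_a'$. We claim that (6) holds if, for all $w\ge0$ satisfying (5),
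$$E_0\{(m_0-m_0')w\}\le\delta,\qquad E_1\{(m_1'-m_1)w\}\le\delta.\tag{15}$$
Given the confounders and treatments, generate $R$, null outcomes $Y_i$ and alternative outcomes $Y_i'$, all independently. Write $\varphi(y_{1:n})=\mathbf 1\{T(R,A_{1:n},y_{1:n})>x\}$, and let
$$D_i=(2A_i-1)\{\varphi(Y_{1:i-1},1,Y'_{i+1:n})-\varphi(Y_{1:i-1},0,Y'_{i+1:n})\}.$$
Since $T$ is monotone, $D_i\in[0,1]$, and so $w_i(u)=E(D_i\mid U_i=u)$ satisfies (5). Replacing the outcomes one at a time gives
$$E\{\varphi(Y'_{1:n})-\varphi(Y_{1:n})\}=\sum_i(2A_i-1)E\{(Y_i'-Y_i)D_i\}=\sum_i(2A_i-1)E_{A_i}\{(m'_{A_i}-m_{A_i})w_i\}\le n\delta.$$
Averaging over the treatments proves the claim.

**Part (ii), impossibility.** If $\varepsilon<\varepsilon_Q$, then Lemma 3 applies to $\Lambda_a$ under $P_a$ for some $a$. It gives $m$, $q$ and $d>0$, with $\int m\,dQ=q+d$.

- If $a=0$, take $m_0=m_1=m_1'=m$ and $m_0'=q$.
- If $a=1$, take $m_0=m_1=m_0'=1-m$ and $m_1'=1-q$.

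In both cases (15) follows from (4). The null can be realized with $Y(1)=Y(0)$, and the alternative has $\tau_Q=d$.

**Part (iii).** Since $\Lambda_0/\Lambda_1=L_0$, we have $2\varepsilon_Q\ge\log\Gamma$. Equality holds for $dQ\propto\omega^{1/2}dP_0$.

Now let $\kappa^2<\Gamma$. Choose $\omega_-<b<b'<\omega_+$ with $b'>\kappa^2b$, and put $S=\{\omega<b\}$ and $H=\{\omega>b'\}$. Both sets have positive probability, and $P_1(H)/P_1(S)>\kappa^2P_0(H)/P_0(S)$. We can therefore choose $q\in(0,1)$ such that
$$\gamma_0=qP_0(S)-\kappa(1-q)P_0(H)>0,\qquad \gamma_1=(1-q)P_1(H)-\kappa qP_1(S)>0.$$
Let $\Delta=\min(\gamma_0,\gamma_1)/\kappa$, which is at most $\min(q,1-q)$. Let $m$ equal 1 on $H$, 0 on $S$, and $q$ elsewhere. Take $m_0=m_1=m$, $m_0'=q-\Delta$ and $m_1'=q+\Delta$. With $v=\inf w$, the bounds $v\le w\le\kappa v+\delta$ give
$$E_0\{(m-q+\Delta)w\}\le(\kappa\Delta-\gamma_0)v+(1-q+\Delta)\delta\le\delta,$$
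$$E_1\{(q+\Delta-m)w\}\le(\kappa\Delta-\gamma_1)v+(q+\Delta)\delta\le\delta.$$
This is (15). ∎

## C Proofs of results from Section 5

### C.1 Proof of Proposition 2

We use Chebyshev's inequality: two non-decreasing functions of one real random variable have nonnegative covariance. By Lemma 2, $P(A=1\mid U=u,C=c)$ is non-decreasing in $u$. Applying the inequality given $C=c$ yields
$$E(Y\mid A=1,C=c)\ge E\{m_1(U)\mid C=c\},\qquad E(Y\mid A=0,C=c)\le E\{m_0(U)\mid C=c\}.$$
Averaging over $C$ compares the adjusted means with the true ones.

Both $k_0(1\mid u)$ and $k_1(1\mid u)$ are non-decreasing in $u$. The inequality under $P_a$ therefore shows that $E(Y\mid A=a,C=c)$ is non-decreasing in $c$. Also, $k_1(1\mid u)\ge k_0(1\mid u)$ and $L_0$ is non-decreasing, so
$$f_1(1)\ge E_0\{L_0\,k_0(1\mid U)\}\ge f_0(1).$$
Thus $f_1(1)\ge P(C=1)\ge f_0(1)$, which gives the comparisons with the unadjusted means. ∎

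### C.2 Proof of Proposition 3

We have $P(Z=1\mid U=u,G=g)=\{1+(\kappa-1)\mathbf 1(u>g)\}/(1+\kappa)$. This proves privacy. It also shows that the law of $(A,G,Z)$ determines each $P_a(U>g)$, and hence $\omega$.

Put $\lambda=(\kappa-1)/(\kappa-\Gamma)$ and $b=(J-1)(\kappa+1)/(\kappa-1)$. Define the positive variables
$$v_0=\frac{\omega_-}{\lambda}+bZ\{\omega(G+1)-\omega(G)\},\qquad v_1=\frac1{\lambda\omega_+}+b(1-Z)\left\{\frac1{\omega(G)}-\frac1{\omega(G+1)}\right\}.$$
Summing over the cutpoints gives
$$E(v_0\mid U=u)=\frac{\omega_-}{\lambda}+\frac{\omega_+-\omega_-}{\kappa-1}+\omega(u)-\omega_-=\omega(u),$$
and similarly $E(v_1\mid U=u)=1/\omega(u)$.

Choose $0<r_0<r_1$ so that the finitely many values of $v_0$ and $1/v_1$ lie in $(r_0,r_1)$. Give a control $C=1$ with probability $(v_0-r_0)/(r_1-r_0)$. Give a treated subject $C=0$ with probability $(v_1-1/r_1)/(1/r_0-1/r_1)$. Averaging over $(G,Z)$ gives the formulas (3), with $\tilde\omega=\omega$ and these values of $r_0,r_1$. The odds of treatment given $(U,C)$ are therefore $r_C$. ∎

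### C.3 Proof of Proposition 4

For necessity, restrict to two treatments that attain $\Gamma$. A balancing mechanism remains balancing in this subpopulation, so Theorem 1(i) applies.

For sufficiency, discard a null set so that the essential bounds hold everywhere. For $0<\rho<\eta$, define
$$\ell_c(u)=\frac{e_c(u)-\rho}{1-K\rho},\qquad \pi_a(c)=\rho+(1-K\rho)\mathbf 1(a=c),\qquad c=1,\ldots,K.$$
Since $\sum_c\ell_c(u)\pi_a(c)=e_a(u)$, the formula $k_a(c\mid u)=\ell_c(u)\pi_a(c)/e_a(u)$ defines a mechanism. It satisfies $P(A=a\mid U,C)=\pi_a(C)\ge\rho$, so it is balancing. Finally,
$$\frac{k_a(c\mid u)}{k_a(c\mid u')}=\frac{\{e_c(u)-\rho\}\,e_a(u')}{\{e_c(u')-\rho\}\,e_a(u)}\le\frac{\Gamma}{1-\rho/\eta},$$
which is at most $\kappa$ for small enough $\rho$. ∎
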